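# A Short Proof of the Corrected Regret Bound for Nash Q-Learning with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of an exploitability-regret guarantee for the random-feature Nash Q-learning algorithm of Chen et al. [2026]. The simplifying observation is that the reciprocal determinant of the design matrix yields a supermartingale whose compensator is the expected exploration. This one-line calculation replaces the trajectory martingales, the Azuma–Hoeffding bounds, and the elliptical potential lemma of the usual analysis. The theorem cannot be proved exactly as printed, because it is false. We state a corrected version, justify each correction by an example, and prove it with a leading term smaller by a factor $\sqrt H$ for a given confidence multiplier. On bounded domains of fixed dimension, we also remove the martingale-noise assumption and recover the claimed rate in the number of episodes.

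## 1 INTRODUCTION

In an episodic two-player zero-sum Markov game, optimistic Nash Q-learning estimates action values, adds an exploration bonus, and solves a matrix game at each state. Chen et al. [2026] study this method with $D$ random Fourier features. For $K$ episodes of horizon $H$, their main result has two forms. With $\varepsilon$-greedy sampling, their Theorem 5.4 asserts

$$\mathrm{Regret}(K)\le C\bar\beta H\sqrt{KH\,\widetilde d_{\rm eff}\log(1+K/\lambda)}+C'KH\epsilon_{\rm approx}+C''KH\varepsilon. \tag{1}$$

With exact stage equilibria, their Theorem 5.5 asserts

$$\mathrm{Regret}(K)\le \widetilde O\Big(\bar\beta H\sqrt{KH}+\bar\beta H\sqrt{K\widetilde d_{\rm eff}}\Big). \tag{2}$$

Here $\bar\beta$ is the confidence multiplier, $\lambda$ the ridge parameter, $\widetilde d_{\rm eff}$ the effective dimension, and $\epsilon_{\rm approx}$ the approximation error.

Regret is a sum of expectations over trajectories. The usual proof converts these expectations into realized bonuses, bounds the martingale errors of the conversion, and then sums the bonuses. We bound the expectations directly.

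The paper makes three contributions.

- **A short proof.** Both forms follow from two supermartingales, the ridge normal equations, and a telescoping sum. The complete argument is Appendix A. It uses no lemma of Chen et al.
- **A corrected statement.** Our theorem differs from the printed one in four respects, each supported by a counterexample. The multiplier includes a misspecification term. The approximation holds at all states. The cost of $\varepsilon$-greedy sampling is $KH^2\varepsilon$. The effective dimension is computed from the unnormalized Gram matrix.
- **Removal of the noise assumption.** A separate rounding argument covers the dependence of the regression targets on the data.

## 2 RELATED WORK

**Optimistic value iteration.** The standard analysis is due to Jin et al. [2020]. Xie et al. [2020] and Cisneros-Velarde and Koyejo [2023] adapt it to games, and the latter is the closest predecessor of Chen et al. It has five steps: a confidence ellipsoid, an optimism induction, a recursion along the trajectory, Azuma–Hoeffding, and the elliptical potential lemma. The value-difference decomposition of Cai et al. [2020], used for kernels by Yang et al. [2020], merges the second and third steps. We use it too. Li et al. [2027] obtain nearly optimal rates in linear games with a more elaborate algorithm.

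**Determinant arguments.** Our confidence bound is the method of mixtures [de la Peña et al., 2004, Abbasi-Yadkori et al., 2011]. Our exploration bound applies the classical exponential-compensator device to the determinant identity behind the elliptical potential lemma. Among recent alternatives, Zhao et al. [2026] replace Azuma–Hoeffding by Freedman-type bounds. Fan [2026] sums expected leverage scores for population design matrices, which are then compared with the observed matrices by concentration. The comparison of log-determinant and effective dimension is also known [Calandriello et al., 2017].

**Misspecification.** Enlarging the bonus for approximation error goes back to Jin et al. [2020]; see also Zanette et al. [2020]. Lattimore et al. [2020] show that LinUCB can fail without it. Our first counterexample realizes their extrapolation mechanism with random Fourier features [Rahimi and Recht, 2007].

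**Positioning of this work.** The shortest earlier route we know is the value-difference proof. We replace its last two steps by the single line (11), which holds for every $\lambda>0$ and bounds expected exploration by the observed determinant. We have not seen this shortcut elsewhere, although it is elementary enough to be folklore. The other ingredients of the upper bound are known, and we prove them for completeness.

## 3 PRELIMINARIES

**Setting and regret.** The joint action set $\mathcal A=\mathcal A^1\times\mathcal A^2$ is finite. Player 1 maximizes the rewards $r_h(s,a)\in[0,1]$, discounted by $\gamma\in(0,1]$, and the transitions are $P_h$. Episode $k$ starts at an arbitrary state $s_{k,1}$ and follows a Markov profile $\pi_k=(\mu_k,\nu_k)$. The regret is player 1's cumulative best-response gap,

$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\sup_\mu V_1^{\mu,\nu_k}(s_{k,1})-V_1^{\pi_k}(s_{k,1})\Big).$$

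We write $\mathrm{Val}$ for the value of a matrix game and $\|v\|_A^2=v^\top Av$. The expectation $\mathbb E_k$ is conditional on the features, the first $k-1$ episodes, and $s_{k,1}$.

**Random-feature estimates.** Given an embedding $\psi:\mathcal S\to\mathbb R^d$, independent isotropic Gaussian frequencies $\omega_i$, and independent uniform phases $b_i$, let

$$\phi(s)=D^{-1/2}\big(\cos(\omega_i^\top\psi(s)+b_i)\big)_{i\le D},\qquad \|\phi(s)\|\le1.$$

Write $\phi_{\tau,h}=\phi(s_{\tau,h})$. Starting from $V_{k,H+1}=0$, define the targets $y^k_{\tau,h}=r_h(s_{\tau,h},a_{\tau,h})+\gamma V_{k,h+1}(s_{\tau,h+1})$ and

$$\Lambda_{k,h,a}=\lambda I+\sum_{\tau<k:\,a_{\tau,h}=a}\phi_{\tau,h}\phi_{\tau,h}^\top,\qquad \widehat w_{k,h,a}=\Lambda_{k,h,a}^{-1}\sum_{\tau<k:\,a_{\tau,h}=a}\phi_{\tau,h}\,y^k_{\tau,h}.$$

For a multiplier $\beta_{k,h,a}$ and a shift $\Delta_{k,h}$, set

$$Q_{k,h}(s,a)=\Big[\phi(s)^\top\widehat w_{k,h,a}+\beta_{k,h,a}\|\phi(s)\|_{\Lambda_{k,h,a}^{-1}}+\Delta_{k,h}\Big]_0^{H-h+1}, \tag{3}$$

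where the brackets denote truncation. Let $V_{k,h}(s)=\mathrm{Val}\,Q_{k,h}(s,\cdot)$. The function being estimated is $g_{k,h}=r_h+\gamma P_hV_{k,h+1}$, which takes values in $[0,H-h+1]$.

**Approximation scale and noise.** Fix $\delta\in(0,1)$. With kernel effective dimension $N(\lambda)$, source exponent $r$, and constants $c_1,c_2\ge0$, the approximation scale of Chen et al. is

$$\eta_k=c_1\sqrt{\log(1/\delta)/D}+c_2\big(\sqrt{N(\lambda)/k}+\lambda^r\big),\qquad \epsilon_{\rm approx}=\eta_K.$$

Note that $\sum_{k\le K}\eta_k\le2K\epsilon_{\rm approx}$, and that $\sqrt k\,\eta_k\le\sqrt K\epsilon_{\rm approx}$ for $k\le K$.

**Assumption 3.1** (Approximation). *With probability at least $1-\delta$, there are vectors $w^\dagger_{k,h,a}$ such that $|g_{k,h}(s,a)-\phi(s)^\top w^\dagger_{k,h,a}|\le\eta_k$ for all $k,h,s,a$.*

Their Assumption 5.1 displays this bound only at past samples. Their Theorem 5.3 mentions the uniform version, and their Lemma E.1 uses it.

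Let $\sigma=(1+\gamma H)/2$, their bound on the noise scale. A *noise array* $(\xi_{\tau,h})$ has entries determined by the history through $s_{\tau,h+1}$. Conditionally on the history through $a_{\tau,h}$, each entry satisfies $\mathbb E e^{t\xi_{\tau,h}}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Assumption 3.2** (Noise). *There are noise arrays $\xi^1,\dots,\xi^M$ such that, for every $k,h$, the residual vector $\big(y^k_{\tau,h}-g_{k,h}(s_{\tau,h},a_{\tau,h})\big)_{\tau<k}$ is within Euclidean distance $\rho$ of $(\xi^j_{\tau,h})_{\tau<k}$ for some, possibly random, $j$.*

Chen et al. treat the residuals as a single noise array, which is the case $M=1$, $\rho=0$. This holds for deterministic transitions. It is not automatic, because $V_{k,h+1}$ depends on the data. Section 5.5 supplies values of $M$ and $\rho$ that always work.

**Effective dimension.** Put $W_{k,h,a}=\det(\Lambda_{k,h,a}/\lambda)$, $W_{k,h}=\prod_aW_{k,h,a}$, and $G_{h,a}=\Lambda_{K+1,h,a}-\lambda I$. Define

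$$\widetilde d_{\rm eff}=\max_h\sum_a\mathrm{Tr}\big(G_{h,a}(G_{h,a}+\lambda I)^{-1}\big),\qquad \Gamma=\widetilde d_{\rm eff}\big(1+\log(1+K/\lambda)\big)+\log\frac{2H}\delta.$$

## 4 ALGORITHM

At the start of episode $k$, the algorithm computes (3) backward in $h$. It uses any shifts $\Delta_{k,h}\in[0,\eta_k]$ and any multipliers satisfying

$$\beta_{k,h,a}\ge\sigma\sqrt{\log W_{k,h,a}+2\log\frac{2MH|\mathcal A|}\delta}+\sqrt\lambda\,\|w^\dagger_{k,h,a}\|+\sqrt k\,\eta_k+\rho. \tag{4}$$

Let $\bar\beta$ be the largest multiplier used. For $M=1$ and $\rho=0$, the first two terms are the multiplier of Chen et al., with $\delta$ divided among the regressions. The term $\sqrt k\,\eta_k$ is the correction. It vanishes under realizability. Their doubled radius already supplies it whenever it is at most the sum of the first two terms.

At each state, the players use mixed strategies whose duality gap in $Q=Q_{k,h}(s,\cdot)$ is at most $\kappa$:

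$$\max_{\mu'}\mu'^\top Q\nu-\min_{\nu'}\mu^\top Q\nu'\le\kappa. \tag{5}$$

An exact equilibrium has $\kappa=0$. Mixing each of its strategies with weight $\varepsilon$ on the uniform distribution gives $\kappa=H\varepsilon$, since the entries lie in $[0,H]$.

We recompute the targets in each episode, as in Section 3 and Assumption 5.1 of Chen et al. Their pseudocode instead stores old targets, and we claim no upper bound for that variant.

## 5 MAIN RESULTS

We state three lemmas and then the regret bound, all proved in Appendix A. Sections 5.5 and 5.6 examine the hypotheses and are not needed for that proof.

### 5.1 TWO BOUNDS FROM THE DETERMINANT

Let

$$S^j_{k,h,a}=\sum_{\tau<k:\,a_{\tau,h}=a}\phi_{\tau,h}\xi^j_{\tau,h},\qquad x_{k,h}=\|\phi_{k,h}\|^2_{\Lambda^{-1}_{k,h,a_{k,h}}},\qquad u_{k,h}=\frac{x_{k,h}}{1+x_{k,h}}.$$

**Lemma 5.1** (Noise and Exploration). *With probability at least $1-\delta$, for all $k,h,a,j$,*

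$$\|S^j_{k,h,a}\|^2_{\Lambda_{k,h,a}^{-1}}\le\sigma^2\Big(\log W_{k,h,a}+2\log\frac{2MH|\mathcal A|}\delta\Big), \tag{6}$$

$$\sum_{\tau=1}^K\mathbb E_\tau u_{\tau,h}\le\log W_{K+1,h}+\log\frac{2H}\delta\le\Gamma. \tag{7}$$

The reason for (7) is that $u_{k,h}$ is exactly the fraction by which $1/W_{k,h}$ falls during episode $k$.

### 5.2 ONE-STEP BELLMAN ERROR

**Lemma 5.2** (Bellman Error). *On the events of Assumption 3.1 and Lemma 5.1, the function $e_{k,h}=Q_{k,h}-g_{k,h}-\Delta_{k,h}$ satisfies*

$$-\eta_k\le e_{k,h}(s,a)\le\eta_k+\min\big\{H,\ 2\beta_{k,h,a}\|\phi(s)\|_{\Lambda_{k,h,a}^{-1}}\big\}. \tag{8}$$

This follows from the normal equations. Each term of (4) pays for one source of regression error.

### 5.3 REGRET DECOMPOSITION

**Lemma 5.3** (Best-Response Gap). *For every policy $\mu$ of player 1,*

$$V_1^{\mu,\nu_k}(s_{k,1})-V_1^{\pi_k}(s_{k,1})\le\sum_{h=1}^H\gamma^{h-1}\big(\mathbb E_{\pi_k}e_{k,h}-\mathbb E_{\mu,\nu_k}e_{k,h}+2\kappa\big), \tag{9}$$

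*where $e_{k,h}$ is evaluated at step $h$ of a trajectory from $s_{k,1}$ under the indicated profile.*

The proof telescopes the same estimated values along both profiles. The initial estimate and the shifts cancel, so no optimism induction is needed.

### 5.4 REGRET BOUNDS FOR BOTH ACTION-SELECTION RULES

**Theorem 5.1** (Regret Bound). *Under Assumptions 3.1 and 3.2, for every $\lambda>0$, with probability at least $1-2\delta$,*

$$\mathrm{Regret}(K)\le4\bar\beta H\sqrt{K\Gamma}+4KH\epsilon_{\rm approx}+2KH\kappa. \tag{10}$$

**Approximate stage equilibria.** With $\kappa=\varepsilon$, this is (1) with a factor $\sqrt H$ removed from the first term and the dependence on $\delta$ displayed. For $\varepsilon$-greedy sampling, the last term is $2KH^2\varepsilon$.

**Exact stage equilibria.** Condition (4) gives $\bar\beta\ge\sqrt K\epsilon_{\rm approx}$. For $\kappa=0$ we therefore obtain $\mathrm{Regret}(K)\le4\bar\beta H\sqrt K(1+\sqrt\Gamma)$, which implies (2). The approximation error is still present: through $\bar\beta$, it contributes order $KH\epsilon_{\rm approx}\sqrt\Gamma$ to both bounds.

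### 5.5 REMOVING THE NOISE ASSUMPTION

**Lemma 5.4** (Rounding). *Suppose the multipliers and shifts are at most a constant $\beta_{\max}$, and put $R=\beta_{\max}+(\beta_{\max}+H\sqrt K)/\sqrt\lambda$. Suppose every $\phi(s)$ is within distance $1/(8R\sqrt K)$ of an $m$-dimensional subspace determined by the features, where $m\ge1$. Then Assumption 3.2 holds with*

$$\rho=1,\qquad M\le H\big(1+24mR\sqrt K\big)^{|\mathcal A|(m^2+m+1)}.$$

This is a form of the covering argument of Jin et al. [2020]. The choice $m=D$ always works. On a bounded domain, $m$ can be polylogarithmic.

**Corollary 5.1** (Bounded Domains). *Suppose $\psi(\mathcal S)$ is bounded and Assumption 3.1 holds with $\|w^\dagger_{k,h,a}\|\le B$. For a suitable constant multiplier, with probability at least $1-3\delta$,*

$$\mathrm{Regret}(K)\le\widetilde O\Big(\big(H|\mathcal A|+B\sqrt{\lambda|\mathcal A|}\big)H\sqrt K+\sqrt{|\mathcal A|}\,KH\epsilon_{\rm approx}\Big)+2KH\kappa.$$

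*Here $d$, the bandwidth, and $\sup_s\|\psi(s)\|$ are treated as constants.*

**Choice of $\lambda$ and $D$.** Under $N(\lambda)\lesssim\lambda^{-\alpha}$, Chen et al. take $\lambda\asymp K^{-1/(2r+\alpha)}$ and $D\asymp K^{2r/(2r+\alpha)}$, so that $\epsilon_{\rm approx}=\widetilde O(K^{-r/(2r+\alpha)})$. For fixed $H,|\mathcal A|,B$ and $\kappa=0$, the corollary gives their rate $\widetilde O(K^{(r+\alpha)/(2r+\alpha)})$.

### 5.6 WHY THE PRINTED STATEMENT MUST CHANGE

**Proposition 5.1** (Counterexamples). *Take $\delta=1/10$ and any absolute constants in (1) and (2). Each of the following occurs with probability greater than $1/4$ in some game with deterministic transitions.*

*(a) If $\sqrt k\,\eta_k$ is omitted from (4), both bounds fail with exact stage equilibria, although Assumption 3.1 holds with any prescribed $c_1,c_2>0$. Moreover, the targets can be fitted exactly at all past samples.*

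*(b) Under exact realizability, (1) fails for $\varepsilon$-greedy sampling.*

*(c) Under exact realizability and (4), both bounds fail if $G_{h,a}$ is divided by its sample count in the definition of $\widetilde d_{\rm eff}$.*

Part (a) also shows that accuracy at past samples does not by itself control regret. Part (c) concerns the normalization in Corollary E.1 of Chen et al. Their normalized dimension at $\lambda$ does bound ours when the ridge parameter is $K\lambda$.

## 6 CONCLUSION

The determinant of the design matrix controls both the regression noise and the expected exploration. Using it for both gives a short proof of the corrected regret bound, for exact and approximate stage equilibria alike. We do not know whether the term $\log M$ in (4) can be dropped for general stochastic transitions.

# Supplementary Material

## A PROOF OF THE REGRET BOUND

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/p$ with probability at most $p$.

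### A.1 PROOF OF LEMMA 5.1

Fix $h$ and omit it. The identity $\det(\Lambda+\phi\phi^\top)=(1+\|\phi\|_{\Lambda^{-1}}^2)\det\Lambda$ gives $W_{k+1}=(1+x_k)W_k$. Hence

$$\mathbb E_k\frac1{W_{k+1}}=\frac{1-\mathbb E_ku_k}{W_k}\le\frac{e^{-\mathbb E_ku_k}}{W_k}. \tag{11}$$

So $\exp(\sum_{\tau<k}\mathbb E_\tau u_\tau)/W_k$ is a supermartingale started at $1$. Ville's inequality with $p=\delta/(2H)$ gives the first inequality in (7).

For the second, note that $\log(1+t)\le t$ rearranges to $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$. Sum this over the eigenvalues $t\in[0,K/\lambda]$ of the matrices $G_{h,a}/\lambda$.

Now also fix and omit $a,j$. For each $\theta\in\mathbb R^D$, the definition of a noise array makes

$$\exp\big(\theta^\top S_k/\sigma-\tfrac12\theta^\top(\Lambda_k-\lambda I)\theta\big)$$

a supermartingale started at $1$. So is its average over $\theta\sim\mathcal N(0,\lambda^{-1}I)$. Completing the square, this average equals

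$$\det(\Lambda_k/\lambda)^{-1/2}\exp\big(\|S_k\|_{\Lambda_k^{-1}}^2/(2\sigma^2)\big).$$

Ville's inequality with $p=\delta/(2MH|\mathcal A|)$ gives (6). The failure probabilities sum to $\delta$. □

### A.2 PROOF OF LEMMA 5.2

Fix and omit $k,h,a$. Let the rows of $\Phi$ be the features used in this regression, so that $\Lambda=\lambda I+\Phi^\top\Phi$. By the two assumptions, the target vector is $\Phi w^\dagger+\xi^j+z$ for some $j$, with $\|z\|\le\sqrt k\,\eta_k+\rho$. Therefore

$$\Lambda(\widehat w-w^\dagger)=S^j-\lambda w^\dagger+\Phi^\top z.$$

Since $\Lambda\succeq\lambda I$ and $\Phi\Lambda^{-1}\Phi^\top\preceq I$, (6) and (4) give

$$\|\widehat w-w^\dagger\|_\Lambda\le\|S^j\|_{\Lambda^{-1}}+\sqrt\lambda\|w^\dagger\|+\|z\|\le\beta.$$

By Cauchy–Schwarz and Assumption 3.1, the quantity inside the brackets of (3) lies between

$$g+\Delta-\eta_k\qquad\text{and}\qquad g+\Delta+\eta_k+2\beta\|\phi(s)\|_{\Lambda^{-1}}.$$

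The lower endpoint is at most $H-h+1$ and the upper endpoint is nonnegative, so truncation preserves both bounds. Also $e\le Q\le H$. □

### A.3 PROOF OF LEMMA 5.3

Omit $k$. Under any profile $\pi$, the conditional mean of $r_h+\gamma V_{h+1}(s_{h+1})$ is $g_h(s_h,a_h)$. Telescoping gives

$$V_1^\pi(s_1)-V_1(s_1)=\sum_h\gamma^{h-1}\mathbb E_\pi[g_h-V_h]=\sum_h\gamma^{h-1}\mathbb E_\pi[(Q_h-V_h)-e_h-\Delta_h].$$

The value $V_h(s)$ lies between the maximum and the minimum in (5). Thus the conditional mean of $Q_h-V_h$ given $s_h$ is at most $\kappa$ under $(\mu,\nu_k)$ and at least $-\kappa$ under $\pi_k$. Subtract the identities for these two profiles. □

### A.4 PROOF OF THEOREM 5.1

Work on the events of Assumption 3.1 and Lemma 5.1. By (8) and (9), the regret of episode $k$ is at most

$$2H(\eta_k+\kappa)+\sum_h\gamma^{h-1}\mathbb E_k\min\big\{H,\,2\beta_{k,h,a_{k,h}}\sqrt{x_{k,h}}\big\}.$$

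A minimum is at most any convex combination. With $u=x/(1+x)$, this gives

$$\min\{H,2\beta\sqrt x\}\le uH+(1-u)\,2\beta\sqrt x\le(H+2\beta)\sqrt u.$$

The multipliers are known at the start of each episode, so their maximum can be taken outside $\mathbb E_k$. By Cauchy–Schwarz and (7), $\sum_k\mathbb E_k\sqrt{u_{k,h}}\le\sqrt{K\Gamma}$. Summing over episodes,

$$\mathrm{Regret}(K)\le4KH\epsilon_{\rm approx}+2KH\kappa+(H+2\bar\beta)\sqrt{K\Gamma}\sum_h\gamma^{h-1}.$$

The last sum is at most $H$, and also at most $2\sigma\le2\bar\beta$. Its product with $H+2\bar\beta$ is therefore at most $4\bar\beta H$. □

## B PROOFS FOR DATA-DEPENDENT TARGETS

### B.1 PROOF OF LEMMA 5.4

Comparing the ridge objective at $\widehat w$ and at $0$ gives $\lambda\|\widehat w\|^2\le KH^2$. Thus $\|\widehat w\|$, $\|\beta\Lambda^{-1/2}\|$, and $\Delta$ are at most $R$.

Let the columns of $U$ be an orthonormal basis of the subspace, and put $\chi(s)=U^\top\phi(s)$. Replacing $\phi$ by $U\chi$ changes the bracketed quantity in (3) by at most $1/(4\sqrt K)$. The result is

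$$v^\top\chi(s)+\|A\chi(s)\|+\Delta,\qquad v=U^\top\widehat w,\quad A=\beta(U^\top\Lambda^{-1}U)^{1/2}.$$

It has $m^2+m+1$ parameters, all in $[-R,R]$. Round each toward zero to a multiple of $1/(12m\sqrt K)$. The further change is at most $(\sqrt m+m+1)/(12m\sqrt K)\le1/(4\sqrt K)$.

Truncation and $\mathrm{Val}$ do not increase sup-norm distances. Hence every $V_{k,h}$ is within $1/(2\sqrt K)$ of a member of a family of functions $V':\mathcal S\to[0,H]$ fixed before play. Counting grid points and the $H$ truncation levels bounds the size of this family as stated.

For each $V'$, the variable $\gamma\big(V'(s_{\tau,h+1})-P_hV'(s_{\tau,h},a_{\tau,h})\big)$ is conditionally centered and ranges over an interval of length at most $2\sigma$. By Hoeffding's lemma, these variables form a noise array. Each residual differs from the corresponding entry by at most $1/\sqrt K$, so $\rho=1$ suffices. □

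### B.2 PROOF OF COROLLARY 5.1

With probability at least $1-\delta$, Gaussian tails give $\sup_{i,s}|\omega_i^\top\psi(s)|\le\Omega$, where $\Omega=O(\sqrt{\log(2D/\delta)})$.

Expand each cosine to degree $p-1$ in $\omega_i^\top\psi(s)$. This approximates $\phi(s)$ within $\Omega^p/p!\le(e\Omega/p)^p$ by a polynomial in $\psi(s)$ with at most $p^d$ vector coefficients. With $p=\lceil\max\{e^2\Omega,\log(8R\sqrt K)\}\rceil$, Lemma 5.4 applies with $m\le p^d$.

The matrix $G(G+\lambda I)^{-1}$ is bounded by both $I$ and $G/\lambda$. Use the first bound for its trace on the subspace and the second on the orthogonal complement. This gives

$$\widetilde d_{\rm eff}\le|\mathcal A|\Big(m+\frac1{64R^2\lambda}\Big)\le|\mathcal A|(m+1).$$

Take $\beta_{\max}$ to be a sufficiently large polynomial in the parameters. Then $m$ is polylogarithmic, and both $\log M$ and $\Gamma$ are $\widetilde O(|\mathcal A|)$. Condition (4) is met by a constant

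$$\beta=\widetilde O\big(H\sqrt{|\mathcal A|}+\sqrt\lambda B+\sqrt K\epsilon_{\rm approx}\big)\le\beta_{\max}.$$

Lemma 5.1 holds conditionally on the features, so (10) applies and gives the claim. □

## C PROOF OF PROPOSITION 5.1

In all three games, $\gamma=1$, player 2 has one action, and ties go to the smallest action index. Assumption 3.2 holds with $M=1$ and $\rho=0$. The state spaces are finite, with uniform reference measure. The Gaussian kernel operator is therefore invertible, so the source condition holds and $N(\lambda)\le|\mathcal S|$.

### C.1 THE UNCORRECTED MULTIPLIER

**The game.** Let $H=2$, $D\ge2$, and $K=n^2$. The states, embedded in $\mathbb R^2$, are a cluster $z_j=(jt,0)$ for $0\le j<D$ and a distant point $z_*=(0,T)$. Play starts at $z_0$, and there are $nD+1$ actions.

- At step 1, action $a\le nD$ pays $0$ and leads to $z_{a\bmod D}$. The last action pays $1$ and leads to $z_*$.
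- At step 2, action 1 pays $1$ and all other actions pay $0$.

The optimal return is $2$. We choose $D,T,\lambda,t,n$ in this order.

**Approximation.** Every $g_{k,h}(\cdot,a)$ is a constant in $[0,2]$. Almost surely, some function in the feature span equals $1$ at $z_0$ and $z_*$, and it is then $1+O(t)$ on the cluster. The least-squares projections of the targets thus have uniform error $O(t)$, and their norms are bounded independently of $n$. Assumption 3.1 holds for small $t$. For each feature draw, the uncorrected multiplier, doubled or not, satisfies $1\le\beta=O(\sqrt{\log n})$.

**Extrapolation.** The Wronskian at $0$ of the functions $x\mapsto\cos(\omega_{i1}x+b_i)$ is analytic in their parameters. It is not identically zero, since cosines with distinct positive frequencies are linearly independent. It is therefore nonzero almost surely.

For small $t$, there is then a unique $w_t$ with $\phi(z_j)^\top w_t=1$ for all $j$. Taking divided differences shows that $w_t\to w_0\ne0$ as $t\to0$, where $w_0$ does not depend on the coordinates $\omega_{i2}$.

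As $T\to\infty$, the phases $T\omega_{i2}+b_i$ become conditionally independent and uniform modulo $2\pi$. By symmetry, $\Pr(\phi(z_*)^\top w_0<0)\to1/2$. For large $T$, small $\lambda$, and small $t$, with probability greater than $1/3$, the cluster features form a basis and

$$2\sqrt\lambda\,\|w_t\|\le1,\qquad\phi(z_*)^\top w_t<0.$$

Fix such a draw.

**The run.** Since $\|\phi(z_0)\|\ge1/\|w_t\|\ge2\sqrt\lambda$, every untried action at step 1 has the maximal value $2$. Thus each cluster state is visited at least $n$ times at step 2 before $z_*$ is first reached.

We claim that at step 2, action 1 is always played in the cluster and never at $z_*$. Suppose this has held so far. The data for action 1 are then fitted exactly by $w_t$, so

$$|\phi(s)^\top(\widehat w-w_t)|\le\sqrt\lambda\|w_t\|\,\|\phi(s)\|_{\Lambda^{-1}}\le\beta\|\phi(s)\|_{\Lambda^{-1}}.$$

In the cluster, action 1 therefore has the maximal value $1$ and is chosen.

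At a visit to $z_*$, we have $\Lambda\succeq n\sum_j\phi(z_j)\phi(z_j)^\top$. The estimate plus radius for action 1 is then $\phi(z_*)^\top w_t+O(\sqrt{(\log n)/n})$, which is negative for large $n$. Every other action has estimate zero and a positive radius. The common shift is at most $\eta_k<1$ for large $D,n$ and small $\lambda$, so shifting and truncating preserve this strict comparison. The claim follows.

Every episode earns $1$, so $\mathrm{Regret}(K)=K$. For large $n$ this occurs with probability greater than $1/4$. Multiples of $w_t$ fit the targets exactly at all past samples.

On the other hand, $\widetilde d_{\rm eff}\le D(nD+1)$ under either normalization. The statistical terms in (1) and (2) are therefore $\widetilde O(n^{3/2})=o(K)$. Large $D,n$ and small $\lambda$ also give $C'H\epsilon_{\rm approx}<1/2$, so both bounds fail. The argument is unchanged if old targets are stored. □

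### C.2 THE COST OF $\varepsilon$-GREEDY SAMPLING

Take two states and two actions. The initial state pays $1$ per step. Action 1 stays there, and action 2 leads to an absorbing state that pays $0$. For $D\ge2$, the two feature vectors are almost surely linearly independent. We may thus take $\eta_k=0$ and $\bar\beta=O(\sqrt{\log K})$.

Let $\varepsilon=1/H$. Action 2 has probability at least $\varepsilon/2$ at every step, so the regret of each episode is at least

$$\sum_{j=0}^{H-1}\big(1-(1-\varepsilon/2)^j\big)\ge\sum_{j=0}^{H-1}\frac{j\varepsilon}4=\frac{H-1}8.$$

The right side of (1), divided by $K$, tends to $C''$. The bound fails for $H>8C''+1$ and large $K$. □

### C.3 THE NORMALIZED EFFECTIVE DIMENSION

Let $H=\lambda=1$ and $K=n^2$, and let the initial state cycle through $n$ states. Action 1 pays $0$ and action 2 pays $1$. Place the states far apart and take $D$ large. The features are then almost surely linearly independent. With probability at least $1/2$, their $n\times n$ Gram matrix is close enough to $I/2$ to have spectrum in $[1/4,1]$.

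On this event, the rewards are realizable with $\|w^\dagger\|^2\le4n$, and $\log W_{k,1,a}\le n\log(1+K)$. The multiplier $\beta=n^{2/3}$ therefore satisfies (4) for large $n$.

Since $\Lambda\preceq(1+n)I$, the radius of action 1 is always at least $n^{2/3}/(2\sqrt{1+n})\ge1$. Action 1 is always chosen, so the regret is $n^2$. A normalized covariance has trace at most $1$, which would give $\widetilde d_{\rm eff}\le2$ and bounds of order $\widetilde O(n^{5/3})$. □
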